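# STRONG CONVEXITY IN NEGATIVE NORMS OF THE MODIFIED OUTPUT LEAST-SQUARES FUNCTIONAL FOR INCOMPRESSIBLE ELASTICITY IMAGING WITH DESIGNED ROUGH LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified output least-squares (MOLS) functional for identifying the shear modulus of an incompressible body is known to be convex. We show that suitable loading makes it strongly convex in negative Sobolev norms. One load suffices in three dimensions, and two suffice in the plane. They arise from arbitrary given loads by adding a continuous but rough prestress, of arbitrarily small amplitude and independent of the modulus. Among measurable moduli with fixed positive bounds, strong convexity then holds in the dual norm of $H^s$, for every $s>0$, on each segment with one endpoint of bounded variation or of positive Sobolev regularity. No pressure data and no nondegeneracy hypothesis are used. For these loads and such true moduli, we obtain Lipschitz stability in the same norms from $H^1$ displacement data, and convergence rates without assuming a source condition. The case $s=0$ fails on total variation balls for every finite family of loads. On these balls, however, one designed load attains any prescribed $L^2$ modulus of convexity $\omega(\tau)\tau^2$ with $\omega(\tau)\downarrow0$ as $\tau\downarrow0$.

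**Keywords.** Saddle point problems; Parameter identification; Modified output least-squares; Strong convexity; Elasticity imaging.

## 1. INTRODUCTION

A tumor is often stiffer than the tissue around it. Elasticity imaging exploits this contrast by recovering the shear modulus $\mu$ from an interior measurement of the displacement $u$. For an incompressible body occupying $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, the model is

$$-\nabla\cdot(2\mu\varepsilon(u)+pI)=\text{body force},\qquad \operatorname{div}u=0\quad\text{in }\Omega,\tag{1.1}$$

with $u=0$ on a part $\Gamma_1$ of the boundary and a prescribed traction on the rest. Here $\varepsilon(u)=\frac12(\nabla u+\nabla u^{\mathrm T})$. The pressure $p$ is usually not measured, and $\mu$ may jump across the boundary of a tumor.

Babaniyi, Jadamba, Khan, Richards, Sama, and Tammer [3] studied three optimization formulations of this problem in an abstract saddle point setting. Their central result [3, Theorem 3.2], which builds on [12, 15], is the convexity of the MOLS functional $J_M$. It follows from the inequality

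$$D^2J_M(\mu)(h,h)\ge c\,\|Du(\mu)h\|_V^2.\tag{1.2}$$

The right-hand side of (1.2) need not control $h$. For the zero load, for instance, $J_M$ is affine. Convexity therefore gives neither uniqueness nor an error bound for the modulus. For the analogous scalar functional, studied by Knowles [16], Hào and Quyen [13] obtained convergence rates by assuming a source condition.

Known stability estimates require additional hypotheses. Ammari, Waters, and Zhang [2] treated the time-harmonic incompressible system. In three dimensions, they proved Lipschitz stability modulo a finite-dimensional space, using two displacement fields, $C^4$ moduli with known boundary values, and an assumed ellipticity condition on the strains. See [20] for the linearized problem. Di Fazio, Francini, Raciti, and Vessella [8] obtained Hölder stability from one field, for Lipschitz coefficients in a compressible medium whose first Lamé parameter is known. Ammari, Bretin, Millien, and Seppecher [1] proved $L^2$ stability from one field for discontinuous moduli, when the pressure term is absent or known and the strain is invertible and piecewise $W^{1,p}$. Several parameters are treated in [6], under regularity and invertibility assumptions on the data. For the scalar equation with a positive source, Hölder estimates are proved in [4] when both coefficients lie in $H^s$ for suitable $s>1/2$.

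### 1.1. Main contributions

We strengthen [3, Theorem 3.2] for the model (1.1) by choosing the load. All moduli are measurable and lie between two fixed positive constants. A modulus is called *regular* if it belongs to $BV(\Omega)$ or to $H^\nu(\Omega)$ for some $\nu>0$.

1. We construct one load for $d=3$, and two for $d=2$, such that
$$D^2J_M(\mu)(h,h)\ge c(\mu,s)\,\|h\|_{(H^s(\Omega))^*}^2$$
for every regular $\mu$, every $s>0$, and every $h\in L^\infty(\Omega)$. Strong convexity and Lipschitz stability hold in the same norms between a regular modulus and an arbitrary one (Theorem 5.1 and Corollary 5.1).
2. In both dimensions, one designed load gives any prescribed $L^2$ modulus of convexity $\omega(\tau)\tau^2$, with $\omega(\tau)\downarrow0$, on prescribed $L^2$-compact sets (Theorem 5.2).
3. For the loads in item 1, a regular true modulus, and $H^1$ noise, we derive convergence rates for all three formulations. In negative norms they hold even without regularization (Theorem 5.3).
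4. No finite family of loads gives strong convexity in $L^2$ on a total variation ball. Moreover, a single load that is a bounded force on some ball cannot give the estimate in item 1 for any $s<1/2$ (Section 6).

The loads are not explicit, since their frequencies are selected by compactness, and the associated body forces are distributions. We do not know whether one load suffices for item 1 in the plane.

Several ideas are borrowed. Packing infinitely many experiments into one rough source appears, for the wave equation, in [14]. Adding ever faster one-dimensional oscillations comes from convex integration [17]. Controlling a martingale by a special function is Burkholder's method [7], which was linked to laminates in [5]. Test fields tailored to the measured strain underlie the virtual fields method [18]. The new step is the special function of Section 4, which solves the source equation exactly, uniformly over a compact class of unknown moduli.

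Section 2 describes the inverse problem, and Section 3 recalls the three objectives. Section 4 constructs the load. Section 5 proves the convexity estimates and the rates, and Section 6 examines their sharpness.

## 2. INVERSE PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and use a dot for the Euclidean product of vectors or matrices. Set $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1\}$ and $Q=L^2(\Omega)$. If $\Gamma_1=\partial\Omega$, functions in $Q$ are taken with mean zero. Define

$$a(\mu,u,v)=\int_\Omega2\mu\,\varepsilon(u)\cdot\varepsilon(v),\qquad b(v,q)=\int_\Omega q\operatorname{div}v.$$

As in [3], we assume coercivity and the inf-sup condition. That is, $\|v\|_V:=\|\varepsilon(v)\|$ is equivalent to the $H^1$ norm on $V$, and $\sup_{v\ne0} b(v,q)/\|v\|_V\ge c\|q\|$ for all $q\in Q$. Both hold, for example, if $\Gamma_1=\partial\Omega$. Let $V_0=\{v\in V:\operatorname{div}v=0\}$.

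Fix $0<\mu_-<\mu_+$, and put

$$A=\{\mu\in L^\infty(\Omega):\mu_-\le\mu\le\mu_+\},\qquad A_{\rm reg}=A\cap\Big(BV(\Omega)\cup\bigcup_{\nu>0}H^\nu(\Omega)\Big).$$

Unless stated otherwise, $A$ carries the $L^2$ topology. For $K\subset L^2(\Omega)$ and $s>0$, let

$$|h|_K=\sup_{\zeta\in K}\Big|\int_\Omega h\zeta\Big|,\qquad \|h\|_{-s}=\sup_{\|\zeta\|_{H^s(\Omega)}\le1}\Big|\int_\Omega h\zeta\Big|.$$

Given $\mu\in A$ and a load $f\in V^*$, the direct problem asks for $(u,p)=(u(\mu),p(\mu))\in V\times Q$ with

$$a(\mu,u,v)+b(v,p)=f(v),\qquad b(u,q)=0,\qquad\text{for all }(v,q)\in V\times Q.\tag{2.1}$$

The inverse problem is to recover $\mu$ from $u(\mu)$. When $L$ experiments are performed, the letters $f,u,p,v$ denote $L$-tuples, and all forms and squared norms are summed over the experiments. We keep the notation $V,V_0,Q$ for the product spaces. Strains take values in the Euclidean space $\mathbb X$ of $L$-tuples of symmetric matrices.

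**Lemma 2.1.** *Problem (2.1), with a right-hand side $g\in Q^*$ allowed in the second equation, has a unique solution. It satisfies $\|u\|_V+\|p\|\le C(\|f\|_{V^*}+\|g\|_{Q^*})$, with $C$ independent of $\mu\in A$.*

*Proof.* This is [11, Chapter I, Theorem 4.1]. □

**Lemma 2.2.** *Let $\mu_0,\mu_1\in A$ and $u_i=u(\mu_i)$. Then*

$$a(\mu_1,u_1-u_0,v)=-a(\mu_1-\mu_0,u_0,v)\quad\text{for all }v\in V_0,\tag{2.2}$$

$$\|u_1-u_0\|_V\le\mu_-^{-1}\|(\mu_1-\mu_0)\varepsilon(u_0)\|.\tag{2.3}$$

*In particular, $u:A\to V$ is continuous.*

*Proof.* Subtracting the two equations gives (2.2), and the choice $v=u_1-u_0$ gives (2.3). Continuity follows by dominated convergence. □

A *prestress* $F\in L^2(\Omega;\mathbb X)$ defines the load $f_F(v)=\int_\Omega F\cdot\varepsilon(v)$. By the Riesz theorem, every load has this form. Let

$$X[\mu,F]=2\mu\,\varepsilon(u),\quad\text{where }u\text{ solves (2.1) with }f=f_F.$$

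This field is linear in $F$ and continuous in $\mu$. Testing (2.1) with $u$ yields

$$\|X[\mu,F]\|\le(\mu_+/\mu_-)\|F\|.\tag{2.4}$$

## 3. OPTIMIZATION FORMULATIONS OF THE INVERSE PROBLEM

For data $(\bar z,\hat z)\in V\times Q$, the output least-squares, energy output least-squares, and MOLS objectives are

$$J_O(\mu)=\tfrac12\|u(\mu)-\bar z\|_V^2,\qquad J_E(\mu)=\tfrac12a(\mu,u(\mu)-\bar z,u(\mu)-\bar z),$$

$$J_M(\mu)=J_E(\mu)+b(u(\mu)-\bar z,p(\mu)-\hat z).$$

These are the objectives of [3], with $J_O$ taken in the norm of $V$ and without its pressure term. For $h\in L^\infty(\Omega)$, the derivative $\delta u=Du(\mu)h\in V_0$ and the Hessian satisfy

$$a(\mu,\delta u,v)=-a(h,u(\mu),v)\ \text{ for all }v\in V_0,\qquad D^2J_M(\mu)(h,h)=a(\mu,\delta u,\delta u).\tag{3.1}$$

See [3, Theorems 2.2 and 3.2]. These formulas hold at every $\mu\in A$, since the bounds defining $A$ can be widened.

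For $t\in[0,1]$, define the convexity gap

$$\Delta_t(\mu_0,\mu_1)=(1-t)J_M(\mu_0)+tJ_M(\mu_1)-J_M((1-t)\mu_0+t\mu_1).$$

The following elementary lemma relates this gap to stability.

**Lemma 3.1.** *Let $\mathcal E(\mu,v)=\frac12a(\mu,v,v)-f(v)$. Then*

$$J_M(\mu)=\mathcal E(\mu,\bar z)+b(\bar z,\hat z)-\min_{v\in V_0}\mathcal E(\mu,v).\tag{3.2}$$

*Moreover, for all data and all $\mu_0,\mu_1\in A$, with $u_i=u(\mu_i)$,*

$$\mu_-\,t(1-t)\|u_1-u_0\|_V^2\le\Delta_t(\mu_0,\mu_1)\le\mu_+\,t(1-t)\|u_1-u_0\|_V^2.\tag{3.3}$$

*Proof.* Expand $J_M$, and use $b(u,\cdot)=0$ and $a(\mu,u,\bar z)+b(\bar z,p)=f(\bar z)$. Since $\min_{V_0}\mathcal E(\mu,\cdot)=-\frac12a(\mu,u,u)$, this gives (3.2).

For $v\in V_0$, we have

$$\mathcal E(\mu_i,v)=\mathcal E(\mu_i,u_i)+\tfrac12a(\mu_i,v-u_i,v-u_i).\tag{3.4}$$

As $\mathcal E$ is affine in $\mu$, it follows that

$$\Delta_t(\mu_0,\mu_1)=\min_{v\in V_0}\int_\Omega\big[(1-t)\mu_0|\varepsilon(v-u_0)|^2+t\mu_1|\varepsilon(v-u_1)|^2\big].$$

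The minimum of $(1-t)\|v-u_0\|_V^2+t\|v-u_1\|_V^2$ is $t(1-t)\|u_1-u_0\|_V^2$, which proves (3.3). □

By (3.2), the pressure data $\hat z$ change $J_M$ only by a constant.

## 4. CONSTRUCTION OF THE LOAD

In view of (2.2) and (3.1), we can control $\int_\Omega h\zeta$ once we solve the *source equation*

$$2\varepsilon(u(\mu))\cdot\varepsilon(v)=\zeta,\qquad v\in V_0.$$

We build the load and $v$ together, adding one oscillation to each at every step.

### 4.1. Oscillating shears

Let $\mathcal D\subset V_0$ consist of the divergence-free fields of class $C^1$ with compact support in $\Omega$. Given a unit vector $\xi$, we call $S\in\mathbb X$ a *$\xi$-shear* if each component of $S$ has the form $e\otimes\xi+\xi\otimes e$ with $e\perp\xi$.

**Lemma 4.1.** *Let $S$ be a $\xi$-shear, and let $\chi:\mathbb R\to\mathbb R$ be continuous, $1$-periodic, and of mean zero. Put $G^N(x)=\chi(N\xi\cdot x)S$.*

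*(a) For each $\phi\in C_c^\infty(\Omega)$, there are $w_N\in\mathcal D$ with $\|\varepsilon(w_N)-\phi G^N\|_{L^\infty}=O(1/N)$.*

*(b) If $\mu_j\to\mu$ in $A$ and $N_j\to\infty$, then $\|X[\mu_j,G^{N_j}]-G^{N_j}\|\to0$.*

*Proof.* (a) It suffices to treat one component $e\otimes\xi+\xi\otimes e$. Take a periodic $\chi_2$ with $\chi_2''=\chi$, and set

$$\Psi=2N^{-2}\phi(x)\chi_2(N\xi\cdot x),\qquad w_N=(\xi\cdot\nabla\Psi)e-(e\cdot\nabla\Psi)\xi.$$

Then $\operatorname{div}w_N=0$ and $\nabla w_N=2\phi\,\chi(N\xi\cdot x)\,e\otimes\xi+O(1/N)$.

(b) Fix $\phi$ and put $H_j=2\mu_j\varepsilon(w_{N_j})$. The pair $(w_{N_j},0)$ solves (2.1) for the modulus $\mu_j$ and the load $f_{H_j}$. Hence $X[\mu_j,H_j]=H_j$, and (2.4) gives

$$\|X[\mu_j,G^{N_j}]-G^{N_j}\|\le(1+\mu_+/\mu_-)\|G^{N_j}-H_j\|.$$

The upper limit of the right-hand side is at most $C\|1-2\mu\phi\|$, with $C$ independent of $\phi$. This can be made arbitrarily small. □

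### 4.2. A special function

Let $\mathbb E$ denote the average over $\theta\in\Theta=[-1,1]^2$. Thus $\mathbb E\theta=0$ and $\mathbb E(\theta\otimes\theta)=I/3$. We write $\perp$ for rotation by a right angle, and put $\psi(\tau)=(1+|\tau|)^{-1/2}$.

**Lemma 4.2.** *There are constants $\gamma\in(0,1/4]$ and $\Lambda_0,\Lambda_1,C_*\ge1$ with the following property. Let $W=1+\Lambda_1\psi$. For all $\alpha,y\in\mathbb R^2$ and $\rho\in\mathbb R$, there is a map $\beta:\Theta\to\mathbb R^2$, jointly Borel in $(\alpha,y,\rho,\theta)$, such that*

$$\mathbb E\beta=0,\qquad|\beta|\le C_*(|\rho|+|y|).$$

*Moreover, with $\alpha'=\alpha+\theta$ and $\rho'=\rho-\theta\cdot y-\alpha'\cdot\beta$, for every $\eta\ge0$,*

$$\mathbb E\Big[W(\alpha_1'/\gamma^2)\big(\eta+|y+\beta|^2+\Lambda_0\gamma^{-2}\rho'^2\big)\Big]\le W(\alpha_1)\big(\eta+|y|^2+\Lambda_0\rho^2\big).\tag{4.1}$$

*Proof.* Set $M=\eta+|y|^2+\Lambda_0\rho^2$ and $M'=\eta+|y+\beta|^2+\Lambda_0\gamma^{-2}\rho'^2$. The constants $C,C_1,C_2$ below are absolute. We shall use

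$$\psi(\alpha_1'/\gamma^2)\le\gamma|\alpha_1'|^{-1/2}.\tag{4.2}$$

*Case 1: $|\alpha|\ge3$.* Put $e=\alpha/|\alpha|$, $\theta_\perp=\theta\cdot e^\perp$, and $\ell=|\alpha|+\theta\cdot e$. Then $|\alpha|/2\le\ell\le2|\alpha|$. Define

$$\beta=\frac{\rho-\theta\cdot y-\lambda\theta_\perp^2}{\ell}\,e+\lambda\theta_\perp e^\perp,\qquad\lambda=\frac{\mathbb E[(\rho-\theta\cdot y)/\ell]}{\mathbb E[\theta_\perp^2/\ell]}.$$

Then $\mathbb E\beta=0$, and $\rho'=0$ because $\alpha'=\ell e+\theta_\perp e^\perp$.

The denominator of $\lambda$ is at least $1/(6|\alpha|)$. Since $\mathbb E\theta=0$ and $|1/\ell-1/|\alpha||\le C|\alpha|^{-2}$, the numerator is bounded by $C(|\rho|/|\alpha|+|y|/|\alpha|^2)$. Consequently,

$$|\beta|^2\le\Lambda_0\big(\rho^2+|y|^2/|\alpha|^2\big)$$

for an absolute constant $\Lambda_0\ge1$, which we now fix. Thus $M'\le CM$ pointwise. Also $|\alpha|^{-2}\le\psi(\alpha_1)$, so that

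$$\mathbb EM'=\eta+|y|^2+\mathbb E|\beta|^2\le M\big(1+\Lambda_0\psi(\alpha_1)\big).$$

By (4.2) and the bound $\mathbb E|\alpha_1+\theta_1|^{-1/2}\le C\psi(\alpha_1)$, the left-hand side of (4.1) is at most

$$M\big(1+(\Lambda_0+C_1\Lambda_1\gamma)\psi(\alpha_1)\big).$$

Hence (4.1) holds if $C_1\gamma\le1/2$ and $\Lambda_1\ge2\Lambda_0$.

*Case 2: $|\alpha|<3$.* Put $\ell=\max\{|\alpha'|,\gamma\}$, so that $\ell\le5$. Define

$$\beta_0=(\rho-\theta\cdot y)\frac{\alpha'}{\ell^2},\qquad\lambda=\big(\alpha^\perp\otimes\alpha^\perp+I/3\big)^{-1}\mathbb E\beta_0,\qquad\beta=\beta_0-(\lambda\cdot\alpha'^\perp)\alpha'^\perp.$$

The matrix being inverted is $\mathbb E(\alpha'^\perp\otimes\alpha'^\perp)$, so $\mathbb E\beta=0$. Since $\mathbb E|\alpha'|^{-1}\le C$, we have $|\lambda|\le C(|\rho|+|y|)$. Furthermore,

$$\rho'=(\rho-\theta\cdot y)(1-|\alpha'|^2/\ell^2),$$

which vanishes unless $\ell=\gamma$. Therefore $|\beta|+|\rho'|/\gamma\le C(|\rho|+|y|)/\ell$, and $M'\le CM\ell^{-2}$. By (4.2) and scaling,

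$$\mathbb E\big[\psi(\alpha_1'/\gamma^2)\ell^{-2}\big]\le\frac{\gamma^{1/2}}4\int_{\mathbb R^2}\frac{dz}{|z_1|^{1/2}\max\{|z|,1\}^2}=C\gamma^{1/2}.$$

The left-hand side of (4.1) is thus at most $C_2M(\gamma^{-2}+\Lambda_1\gamma^{1/2})$. The right-hand side is at least $\Lambda_1M/2$. Hence (4.1) holds if $C_2\gamma^{1/2}\le1/4$ and $\Lambda_1\ge4C_2\gamma^{-2}$.

All requirements are met by choosing first $\gamma$ small and then $\Lambda_1$ large. The formulas for $\beta$ show that it is Borel and give the bound with $C_*=C/\gamma$. □

For the rest of this section, $L=1$ if $d=3$, and $L=2$ if $d=2$. Write $e\odot\xi=(e\otimes\xi+\xi\otimes e)/\sqrt2$. For $m\ge1$, choose a direction $\xi_m$ and orthonormal $\xi_m$-shears $S_m,T_m$ as follows.

| | $\xi_m$ | $S_m$ | $T_m$ |
|---|---|---|---|
| $d=3$, $m$ odd | $e_3$ | $e_2\odot e_3$ | $e_1\odot e_3$ |
| $d=3$, $m$ even | $e_1$ | $e_2\odot e_1$ | $e_3\odot e_1$ |
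| $d=2$, $m$ odd | $e_1$ | $(\xi_m^\perp\odot\xi_m,0)$ | $(0,\xi_m^\perp\odot\xi_m)$ |
| $d=2$, $m$ even | $(e_1+e_2)/\sqrt2$ | $(\xi_m^\perp\odot\xi_m,0)$ | $(0,\xi_m^\perp\odot\xi_m)$ |

In each case,

$$S_{m+2}=S_m,\qquad S_{m+1}\cdot S_m=S_{m+1}\cdot T_m=0.\tag{4.3}$$

Let $\Pi_m:\mathbb R^2\to\mathbb X$ be the isometry $\Pi_m\theta=\theta_1S_m+\theta_2T_m$. Fix $\sigma>0$ and put $\sigma_m=\sigma\gamma^m$. For $X,Y\in\mathbb X$ and $\zeta\in\mathbb R$, define

$$\Phi_m(X,Y,\zeta)=W\Big(\frac{X\cdot S_m}{\sigma_m}\Big)W\Big(\frac{X\cdot S_{m+1}}{\sigma_{m+1}}\Big)\Big(|Y|^2+\Lambda_0\frac{(\zeta-X\cdot Y)^2}{\sigma_m^2}\Big).$$

Both weights lie in $[1,1+\Lambda_1]$.

Apply Lemma 4.2 with

$$\alpha=\Pi_m^*X/\sigma_m,\quad y=\Pi_m^*Y,\quad\rho=(\zeta-X\cdot Y)/\sigma_m,\quad\eta=|Y|^2-|y|^2.$$

For $X'=X+\sigma_m\Pi_m\theta$ and $Y'=Y+\Pi_m\beta$, we have $\zeta-X'\cdot Y'=\sigma_m\rho'$ and $|Y'|^2=\eta+|y+\beta|^2$. By (4.3), we also have $X'\cdot S_{m+1}=X\cdot S_{m+1}$ and $X'\cdot S_{m+2}/\sigma_{m+2}=\alpha_1'/\gamma^2$. Multiplying (4.1) by $W(X\cdot S_{m+1}/\sigma_{m+1})$ therefore gives

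$$\mathbb E\,\Phi_{m+1}(X+\sigma_m\Pi_m\theta,\;Y+\Pi_m\beta,\;\zeta)\le\Phi_m(X,Y,\zeta).\tag{4.4}$$

### 4.3. Solution of the source equation

Let $\mathfrak h:\mathbb R\to\Theta$ be continuous and $1$-periodic, with $\int_0^1H(\mathfrak h(\tau))\,d\tau=\mathbb EH$ for all $H\in C(\Theta)$. Hilbert's space-filling curve, run forward and then backward, has this property. Indeed, that curve maps the $4^n$ equal subintervals of its domain onto the $4^n$ equal subsquares of $\Theta$ [19, Chapter 2]. Set

$$G_m^N(x)=\sigma_m\Pi_m\mathfrak h(N\xi_m\cdot x),\qquad\mathcal W_m(\mu,\zeta,F)=\inf_{v\in\mathcal D}\int_\Omega\Phi_m\big(X[\mu,F],\varepsilon(v),\zeta\big)\,dx.$$

**Lemma 4.3.** *Fix $m$ and $F\in L^2(\Omega;\mathbb X)$. If $\mu_j\to\mu$ in $A$, $\zeta_j\to\zeta$ in $L^2(\Omega)$, and $N_j\to\infty$, then*

$$\limsup_{j\to\infty}\mathcal W_{m+1}(\mu_j,\zeta_j,F+G_m^{N_j})\le\mathcal W_m(\mu,\zeta,F).$$

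*Proof.* Fix $v\in\mathcal D$ and $\epsilon>0$. Put $X=X[\mu,F]$ and $Y=\varepsilon(v)$, and note that $Y$ is bounded. For $\beta:\Omega\times\Theta\to\mathbb R^2$, set

$$H_\beta(x,\theta)=\Phi_{m+1}\big(X(x)+\sigma_m\Pi_m\theta,\;Y(x)+\Pi_m\beta(x,\theta),\;\zeta(x)\big).$$

*Step 1: choice of $\beta$.* Applying (4.4) at each $x$ gives a measurable $\beta$ with $\mathbb E\beta(x,\cdot)=0$ and $\mathbb EH_\beta\le\Phi_m(X,Y,\zeta)$.

Replace $\beta$ by zero on the set where $|X|+|\zeta|>n$. There the new $H_\beta$ is bounded by $C(1+|X|^2+\zeta^2)$, so $\int_\Omega\mathbb EH_\beta$ increases by less than $\epsilon$ if $n$ is large. The new $\beta$ is bounded, by Lemma 4.2.

The functional $\beta\mapsto\int_\Omega\mathbb EH_\beta$ is continuous on $L^2(\Omega\times\Theta,(1+|X|^2)\,dx\,d\theta)$, because the two weights are bounded and do not depend on $\beta$. Finite sums $\sum_i\phi_i(x)\beta_i(\theta)$, with $\phi_i\in C_c^\infty(\Omega)$ and $\beta_i$ continuous, are dense in this space. Subtracting the $\theta$-mean is an orthogonal projection that preserves such sums. We may therefore take $\beta$ to be such a sum, with $\mathbb E\beta_i=0$ and

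$$\int_\Omega\mathbb EH_\beta\le\int_\Omega\Phi_m(X,Y,\zeta)+2\epsilon.\tag{4.5}$$

*Step 2: realization by oscillations.* Put $\theta_j(x)=\mathfrak h(N_j\xi_m\cdot x)$. Lemma 4.1(a), applied term by term, gives $v_j\in\mathcal D$ with

$$\varepsilon(v_j)-Y-\Pi_m\beta(\cdot,\theta_j)\to0\quad\text{uniformly}.$$

By Lemmas 2.2 and 4.1(b), the fields $X_j=X[\mu_j,F+G_m^{N_j}]$ satisfy

$$X_j-X-\sigma_m\Pi_m\theta_j\to0\quad\text{in }L^2.$$

The function $\Phi_{m+1}$ is uniformly continuous on bounded sets. It grows at most quadratically in its first and third arguments when the second is bounded. Hence

$$\Phi_{m+1}(X_j,\varepsilon(v_j),\zeta_j)-H_\beta(\cdot,\theta_j)$$

is equi-integrable and tends to zero in measure. By Vitali's theorem, it tends to zero in $L^1$.

Finally, $H_\beta\in L^1(\Omega;C(\Theta))$, and so

$$\int_\Omega H_\beta(x,\theta_j(x))\,dx\to\int_\Omega\mathbb EH_\beta.$$

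For a product of a function of $x$ and a function of $\theta$, this is the Riemann–Lebesgue lemma for periodic functions. The general case follows by density. Now use (4.5), let $\epsilon\to0$, and take the infimum over $v$. □

**Theorem 4.1.** *Let $(d,L)=(3,1)$ or $(2,2)$. Let $f_0\in V^*$ and $\sigma>0$, and let $K_1\subset K_2\subset\cdots$ be compact subsets of $L^2(\Omega)$. There are $G\in C(\overline\Omega;\mathbb X)$, with $|G|\le\sigma$, and constants $C_k>0$ such that the load $f=f_0+f_G$ has the following property. For every $k$, every $\mu\in A\cap K_k$, and every $\zeta\in K_k$, there is $v\in V_0$, vanishing on $\partial\Omega$, with*

$$2\varepsilon(u(\mu))\cdot\varepsilon(v)=\zeta\quad\text{a.e. in }\Omega,\qquad\|v\|_V\le C_k.\tag{4.6}$$

*Proof.* Write $f_0=f_{F_0}$. We define $F_m=F_{m-1}+G_m^{N_m}$ inductively. Given $F_{m-1}$, put

$$w_{m,k}=\sup\{\mathcal W_m(\mu,\mu\zeta,F_{m-1}):\mu\in A\cap K_k,\ \zeta\in K_k\},$$

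with $\sup\emptyset=0$. The choice $v=0$ shows that $w_{m,k}<\infty$. We claim that, for all sufficiently large $N_m$,

$$w_{m+1,k}\le w_{m,k}+2^{-m},\qquad k=1,\dots,m.\tag{4.7}$$

Otherwise, for some $k$, there would be frequencies $N^{(j)}\to\infty$ and pairs $(\mu_j,\zeta_j)\in(A\cap K_k)\times K_k$ with

$$\mathcal W_{m+1}(\mu_j,\mu_j\zeta_j,F_{m-1}+G_m^{N^{(j)}})>w_{m,k}+2^{-m}.$$

Along a subsequence, $(\mu_j,\zeta_j)\to(\mu,\zeta)\in(A\cap K_k)\times K_k$, and $\mu_j\zeta_j\to\mu\zeta$ in $L^2$. This contradicts Lemma 4.3. We choose $N_m$ so that (4.7) holds.

The series $G=\sum_mG_m^{N_m}$ converges uniformly, and $|G|\le\sqrt2\,\sigma/3$. Put $C_k^2=w_{k,k}+2$, and fix $\mu\in A\cap K_k$ and $\zeta\in K_k$. By (4.7), for every $m\ge k$ there is $v_m\in\mathcal D$ with

$$\|v_m\|_V^2+\sigma_m^{-2}\big\|\mu\zeta-X[\mu,F_{m-1}]\cdot\varepsilon(v_m)\big\|^2\le C_k^2.$$

A subsequence of $(v_m)$ converges weakly to some $v\in V_0$, which vanishes on $\partial\Omega$ and satisfies $\|v\|_V\le C_k$. By (2.4), $X[\mu,F_{m-1}]\to2\mu\varepsilon(u(\mu))$ strongly in $L^2$. The products thus converge weakly in $L^1$ to $2\mu\varepsilon(u(\mu))\cdot\varepsilon(v)$. They also converge to $\mu\zeta$, because $\sigma_m\to0$. Division by $\mu$ gives (4.6). □

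## 5. STRONG CONVEXITY OF THE MOLS FUNCTIONAL

### 5.1. Strong convexity in negative norms

We can now prove the main result.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, let $f$ be the load constructed there, and put $c_k=\mu_-/(2\mu_+C_k)^2$. For all data $(\bar z,\hat z)\in V\times Q$, all $k$, and all $\mu_0\in A\cap K_k$, $\mu_1\in A$, $h\in L^\infty(\Omega)$, and $t\in[0,1]$,*

$$\Delta_t(\mu_0,\mu_1)\ge c_k\,t(1-t)\,|\mu_1-\mu_0|_{K_k}^2,\tag{5.1}$$

$$D^2J_M(\mu_0)(h,h)\ge c_k\,|h|_{K_k}^2,\tag{5.2}$$

$$|\mu_1-\mu_0|_{K_k}\le2\mu_+C_k\,\|u(\mu_1)-u(\mu_0)\|_V.\tag{5.3}$$

*Proof.* Let $u_i=u(\mu_i)$ and $\zeta\in K_k$, and let $v$ solve (4.6) for $\mu_0$. By (2.2),

$$\Big|\int_\Omega(\mu_1-\mu_0)\zeta\Big|=|a(\mu_1-\mu_0,u_0,v)|=|a(\mu_1,u_1-u_0,v)|\le2\mu_+C_k\|u_1-u_0\|_V.$$

This proves (5.3), and (5.1) follows from (3.3). In the same way, (3.1) gives $|h|_{K_k}\le2\mu_+C_k\|\delta u\|_V$. Since $D^2J_M(\mu_0)(h,h)\ge2\mu_-\|\delta u\|_V^2$, we obtain (5.2). □

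**Corollary 5.1.** *Let $(d,L)=(3,1)$ or $(2,2)$, $f_0\in V^*$, and $\sigma>0$. There is a continuous $G$, with $|G|\le\sigma$, such that the load $f_0+f_G$ has the following property. For every $s>0$ and every $\mu_0\in A_{\rm reg}$, there is $c>0$ with*

$$\Delta_t(\mu_0,\mu_1)\ge c\,t(1-t)\|\mu_1-\mu_0\|_{-s}^2,\qquad D^2J_M(\mu_0)(h,h)\ge c\|h\|_{-s}^2,$$

$$\|u(\mu_1)-u(\mu_0)\|_V\ge c\|\mu_1-\mu_0\|_{-s},$$

*for all data and all $\mu_1\in A$, $h\in L^\infty(\Omega)$, and $t\in[0,1]$. The constant is uniform when $\mu_0$ is bounded in $BV(\Omega)$ or in a fixed $H^\nu(\Omega)$.*

*Proof.* Let $TV$ denote the total variation in $\Omega$. The sets

$$K_k=\{\mu\in A:TV(\mu)\le k\}\cup\bigcup_{j=1}^k\{\zeta:\|\zeta\|_{H^{1/j}(\Omega)}\le k\}$$

are increasing and compact in $L^2(\Omega)$. For large $k$, the set $K_k$ contains the unit ball of $H^s(\Omega)$ and the given bounded family of moduli. Apply Theorem 5.1. □

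### 5.2. The modulus of convexity in $L^2$

If both endpoints lie in a compact set, a simpler construction gives an almost quadratic bound in $L^2$. It needs only one load, also in the plane.

**Theorem 5.2.** *Let $d\in\{2,3\}$ and $L=1$, and let $f_0$, $\sigma$, and $(K_k)$ be as in Theorem 4.1. Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing, with $\omega(\tau)\to0$ as $\tau\to0$. There are a continuous $G$, with $|G|\le\sigma$, and constants $c_k>0$ such that, for the load $f_0+f_G$,*

$$\Delta_t(\mu_0,\mu_1)\ge c_k\,t(1-t)\,\omega(\|\mu_1-\mu_0\|)\,\|\mu_1-\mu_0\|^2$$

*for all data, all $t\in[0,1]$, and all $\mu_0,\mu_1\in A\cap K_k$.*

*Proof.* Choose positive numbers $\tau_m\downarrow0$ with $\omega(\tau_m)\le16^{-m}$. In this proof, put

$$\sigma_m=\sigma4^{-m},\qquad\epsilon_m=\frac{\sigma_m\tau_m}{60\mu_+^2},\qquad G_m=\sigma_m\cos(2\pi N_mx_1)\,e_2\odot e_1.$$

Let $f_0=f_{F_0}$ and $F_m=F_{m-1}+G_m$. For $\mu_0,\mu_1\in A\cap K_m$, write

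$$\varphi=\frac1{2\mu_0}-\frac1{2\mu_1},\qquad E_m=\frac{X[\mu_0,F_{m-1}]}{2\mu_0}-\frac{X[\mu_1,F_{m-1}]}{2\mu_1}.$$

We choose $N_m$ inductively so that, for all such pairs and $i=0,1$,

$$\|X[\mu_i,G_m]-G_m\|\le2\mu_-\epsilon_m,\qquad\|E_m+\varphi G_m\|\ge\frac{\sigma_m}{\sqrt2}\|\varphi\|-\epsilon_m.\tag{5.4}$$

The first inequality holds for large $N_m$ by Lemma 4.1(b) and compactness. For the second, note that

$$\|E_m+\varphi G_m\|^2\to\|E_m\|^2+\tfrac12\sigma_m^2\|\varphi\|^2\quad\text{as }N_m\to\infty.$$

This convergence is uniform, because $(E_m,\varphi)$ ranges over a compact subset of $L^2\times L^2$.

Set $G=\sum_mG_m$. Take distinct $\mu_0,\mu_1\in A\cap K_k$, and put $h=\mu_1-\mu_0$ and $u_i=u(\mu_i)$. For $m\ge k$, the first inequality in (5.4) gives

$$\varepsilon(u_0-u_1)=E_m+\sum_{j\ge m}(\varphi G_j+r_j),\qquad\|r_j\|\le2\epsilon_j.$$

We have $\sum_{j>m}\sigma_j=\sigma_m/3$, $\sum_{j\ge m}\epsilon_j\le2\epsilon_m$, and $\|\varphi\|\ge\|h\|/(2\mu_+^2)$. Hence

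$$\|u_0-u_1\|_V\ge\Big(\frac1{\sqrt2}-\frac13\Big)\sigma_m\|\varphi\|-5\epsilon_m\ge\frac{\sigma_m}{12\mu_+^2}\big(2\|h\|-\tau_m\big).$$

Let $m$ be the smallest index with $m\ge k$ and $\tau_m\le\|h\|$. If $m>k$, then $\omega(\|h\|)\le\omega(\tau_{m-1})\le16^{1-m}$. Whether or not $m>k$, it follows that $16^{-m}\ge16^{-k}\omega(\|h\|)$. Thus

$$\|u_0-u_1\|_V^2\ge\frac{\sigma^2\,16^{-k}}{144\mu_+^4}\,\omega(\|h\|)\|h\|^2,$$

and (3.3) completes the proof. □

### 5.3. Convergence rates

**Theorem 5.3.** *Use the load of Corollary 5.1. Let $\mu^\dagger\in A_{\rm reg}$, $s>0$, and $\|\bar z-u(\mu^\dagger)\|_V\le\delta\le1$. Let $\mathcal R:A\to[0,\infty]$ satisfy $\mathcal R(\mu^\dagger)<\infty$. Suppose that $\mu_\delta$ minimizes $J+\kappa\mathcal R$ over $A$, with $\kappa\ge0$. Then, with $C$ independent of $\delta$, $\kappa$, and the data:*

*(a) if $J=J_M$ and $\kappa\le\delta$, then $\|\mu_\delta-\mu^\dagger\|_{-s}\le C\delta^{1/2}$;*

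*(b) if $J=J_E$ or $J=J_O$, and $\kappa\le\delta^2$, then $\|\mu_\delta-\mu^\dagger\|_{-s}\le C\delta$.*

*If $\mathcal R=TV$, with $\kappa=\delta>0$ in (a) and $\kappa=\delta^2>0$ in (b), the $L^2$ errors are $O(\delta^{1/2-\epsilon})$ and $O(\delta^{1-\epsilon})$, respectively, for every $\epsilon>0$.*

*Proof.* Write $u^\dagger=u(\mu^\dagger)$ and $u_\delta=u(\mu_\delta)$. By (3.2) and (3.4),

$$J_M(\mu_\delta)-J_M(\mu^\dagger)=\tfrac12a(\mu_\delta,u_\delta-u^\dagger,u_\delta-u^\dagger)+\tfrac12a(\mu_\delta-\mu^\dagger,\bar z+u^\dagger,\bar z-u^\dagger).$$

In case (a), minimality therefore gives

$$\mu_-\|u_\delta-u^\dagger\|_V^2+\kappa\mathcal R(\mu_\delta)\le C\delta+\kappa\mathcal R(\mu^\dagger).$$

In case (b), it gives

$$c\|u_\delta-\bar z\|_V^2+\kappa\mathcal R(\mu_\delta)\le C\delta^2+\kappa\mathcal R(\mu^\dagger).$$

Corollary 5.1 now yields both estimates.

In the last assertion, the same inequalities bound $TV(\mu_\delta)$. The extension of $h=\mu_\delta-\mu^\dagger$ by zero is then bounded in $BV(\mathbb R^d)\cap L^\infty(\mathbb R^d)$, and hence in $H^{1/4}(\mathbb R^d)$. Interpolation gives $\|h\|\le C\|h\|_{-s}^{1/(1+4s)}$. Take $s$ small. □

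**Remark 5.1.** By (3.2), $J_M$ is a supremum of weak\* continuous affine functions. It thus attains its minimum on $A$ even for $\kappa=0$. Under the hypotheses of Theorem 5.3 with exact data, $\mu^\dagger$ is its only minimizer in $A$.

## 6. SHARPNESS OF THE ESTIMATES

We first show that Corollary 5.1 does not extend to $s=0$, and that the factor $\omega$ in Theorem 5.2 cannot be removed. The proof uses Eshelby's spherical inclusion [9].

**Theorem 6.1.** *For every finite $L$, every choice of $L$ loads, and every $R>0$,*

$$\inf\left\{\frac{\Delta_{1/2}(\mu_0,\mu_1)}{\|\mu_1-\mu_0\|^2}:\ \mu_0\ne\mu_1\in A,\ TV(\mu_0)\le R,\ TV(\mu_1)\le R\right\}=0.$$

*Proof.* Call $(\mu,x_0)$ a *simple pair* if:

- $\mu$ takes values in $\{\mu_-,\mu_+\}$, is locally constant off finitely many spheres, and satisfies $TV(\mu)<R$;
- $\mu$ is constant near $x_0\in\Omega$, and $x_0$ is an $L^2$ Lebesgue point of $\varepsilon(u(\mu))$.

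For such $\mu$, almost every $x_0$ qualifies. Let $E=\varepsilon(u(\mu))(x_0)$. Obtain $\mu^r$ from $\mu$ by switching to the other value on $B_r=B_r(x_0)$. Then $TV(\mu^r)<R$ for small $r$. With $\varrho=\mu^r(x_0)/\mu(x_0)$ and $\vartheta(\varrho)=(d+2)/(d+2\varrho)$, we claim that

$$\|\varepsilon(u(\mu^r))-\vartheta(\varrho)E\|_{L^2(B_r)}=o(r^{d/2}).\tag{6.1}$$

It suffices to consider one experiment, so that $E$ is a trace-free symmetric matrix. Let $U$ be the convolution of $1_{\{|x|<1\}}$ with the radial fundamental solution of the bilaplacian. Put

$$w=2E\nabla\Delta U-2\nabla(E\cdot\nabla^2U),\qquad P=E\cdot\nabla^2\Delta U.$$

Then $w\in H^1_{\rm loc}$ and $P\in L^2_{\rm loc}$, and

$$\operatorname{div}w=0,\qquad\operatorname{div}\big(\varepsilon(w)+PI-1_{\{|x|<1\}}E\big)=0.\tag{6.2}$$

In the unit ball, $U=|x|^4/(8d(d+2))+c|x|^2+c'$, which gives $w=2Ex/(d+2)$. At infinity, $w=O(|x|^{1-d})$ and $|\nabla w|+|P|=O(|x|^{-d})$.

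Set $w_r=r\,w((\cdot-x_0)/r)$ and $P_r=P((\cdot-x_0)/r)$. Fix a cutoff $\phi$, equal to one near $x_0$ and supported where $\mu$ is constant. With $\lambda=(1-\varrho)\vartheta(\varrho)$, define

$$\tilde u=u(\mu)+\lambda\phi w_r,\qquad\tilde p=p(\mu)+2\mu(x_0)\lambda\phi P_r,$$

subtracting the mean of $\tilde p$ if necessary. On $B_r$, we have $\varepsilon(\tilde u)=\varepsilon(u(\mu))-E+\vartheta(\varrho)E$. On the support of $\nabla\phi$, the fields $w_r$, $\nabla w_r$, and $P_r$ are $O(r^d)$. Therefore $\|\operatorname{div}\tilde u\|=O(r^d)$. By (6.2), for $v\in V$,

$$a(\mu^r,\tilde u,v)+b(v,\tilde p)-f(v)=2\mu(x_0)\int_{B_r}\big[(\varrho-1)\varepsilon(\tilde u)+\lambda E\big]\cdot\varepsilon(v)+O(r^d)\|v\|_V.$$

The bracket equals $(\varrho-1)(\varepsilon(u(\mu))-E)$, whose norm in $L^2(B_r)$ is $o(r^{d/2})$. Lemma 2.1 gives $\|u(\mu^r)-\tilde u\|_V=o(r^{d/2})$, proving (6.1).

By (6.1), for each $\epsilon>0$ there is a simple pair $(\mu^r,x_1)$, with $x_1\in B_r$, at which the strain has norm at most $\vartheta(\varrho)|E|+\epsilon$. Repeat the construction at $x_1$, where the ratio is $1/\varrho$. The infimum $e_*$ of $|E|$ over all simple pairs thus satisfies

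$$e_*\le\vartheta(\varrho)\vartheta(1/\varrho)\,e_*,\qquad\vartheta(\varrho)\vartheta(1/\varrho)=\frac{(d+2)^2}{d^2+4+2d(\varrho+1/\varrho)}<1.$$

Hence $e_*=0$. Finally, (2.3) and (3.3) give, for every simple pair,

$$\limsup_{r\to0}\frac{\Delta_{1/2}(\mu,\mu^r)}{\|\mu^r-\mu\|^2}\le\frac{\mu_+}{4\mu_-^2}|E|^2,$$

and the result follows. □

For one experiment, the obstruction is present at every modulus. It comes from the eigenvectors of the strain, whose role was observed in [2, Section 4].

**Theorem 6.2.** *Let $L=1$ and $f\in V^*$.*

*(a) For every $\mu\in A$, the infimum of $D^2J_M(\mu)(h,h)/\|h\|^2$ over nonzero $h\in C_c^\infty(\Omega)$ is zero.*

*(b) If $\mu$ is constant and $f$ is given on some ball by a bounded body force, the same holds with $\|h\|_{-s}$ in place of $\|h\|$, for every $0<s<1/2$.*

*Proof.* Let $u=u(\mu)$. Let $x_0$ be an $L^2$ Lebesgue point of $\varepsilon(u)$, with value $E$. Take a unit eigenvector $\xi$ of $E$ with eigenvalue $\lambda$, and put $E_0=E-\lambda I$. Fix a nonzero smooth $\phi$ supported in the unit ball, and set

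$$\phi_r=\phi((\cdot-x_0)/r),\qquad N=r^{-2},\qquad h=\phi_r\cos(N\xi\cdot(x-x_0)).$$

Then $\|h\|$ is comparable to $r^{d/2}$ for small $r$.

Let $v\in V_0$ have mean $\bar v$ on $B_r(x_0)$. Since $\operatorname{div}v=0$ and $E_0\xi=0$, two integrations by parts give

$$\int_\Omega hE\cdot\varepsilon(v)=\frac1N\int_\Omega\sin(N\xi\cdot(x-x_0))\;\xi\cdot\nabla\big[(E_0\nabla\phi_r)\cdot(v-\bar v)\big].$$

By Poincaré's inequality, this is bounded by $Cr^{d/2}(Nr)^{-1}\|v\|_V$. Taking $v=\delta u$ in (3.1), we obtain

$$\|\delta u\|_V\le C\big(\|\varepsilon(u)-E\|_{L^2(B_r(x_0))}+r^{d/2+1}\big)=o(\|h\|).\tag{6.3}$$

This proves (a).

For (b), let $x_0$ be the center of the ball. A weak solution of the constant-coefficient Stokes system with a bounded force lies locally in $W^{2,q}$ for every finite $q$ [10, Section IV.4]. Thus $\varepsilon(u)$ is Hölder continuous near $x_0$, with any exponent $\nu\in(2s,1)$. By (6.3), $\|\delta u\|_V\le Cr^\nu\|h\|$. Interpolation between $L^2$ and $H^1$ gives $\|h\|_{H^s}\le CN^s\|h\|$, so that

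$$\|h\|_{-s}\ge\|h\|^2/\|h\|_{H^s}\ge c\,r^{2s}\|h\|.$$

Hence $\|\delta u\|_V/\|h\|_{-s}\to0$ as $r\to0$, and (3.1) completes the proof. □
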